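\documentclass[12pt]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\lb}{\bar\lambda}

\begin{document}

\title[Mixtures of subspaces on stratified spaces]{Posterior Consistency for Mixtures of Subspaces on Stratified Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
St.~Thomas, Lin, Lim, and Mukherjee showed that a Bayesian mixture of subspaces is consistent at regular Lebesgue densities. We determine when the model is consistent at distributions that have no density. The answer depends only on the growth of $\Lambda(s)=(\E\lambda^s)^{1/s}$, where $\lambda$ is a precision drawn from the prior. The posterior is weakly consistent at every probability measure on $\R^m$, $m\ge2$, if and only if $\Lambda(2s)/\Lambda(s)\to1$. We also extend Hellinger consistency to densities with respect to Hausdorff measures of mixed dimension. Among priors with $\Lambda(2s)/\Lambda(s)$ bounded, it holds on all countable unions of affine subspaces if and only if $\Lambda(2s)/\Lambda(s)\to1$, and on all countable unions of $C^1$ manifolds if and only if $\Lambda(s\Lambda(s))/\Lambda(s)\to1$. The posterior then also learns the local dimension. No smoothness, moment, entropy, or separation condition is placed on the true densities.
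\end{abstract}
\maketitle

\section{Introduction}

Data from several populations, each with few degrees of freedom, lie on or near a union of manifolds of different dimensions, that is, a stratified space. St.~Thomas, Lin, Lim, and Mukherjee \cite{SLLM} proposed a Bayesian model for such data. It is a mixture of normal distributions, each spread along an affine subspace of random dimension and each with its own residual variance. Their main theoretical result \cite[Theorems~5.1 and~5.2]{SLLM} is weak and Hellinger consistency of the posterior. It requires a bounded positive Lebesgue density on $\R^m$ with finite entropy, a local regularity property, and a moment of order greater than $2m$. A distribution that gives positive mass to a proper subspace is therefore excluded.

Related work on Gaussian mixtures also assumes a Lebesgue density, because it rests on the Kullback--Leibler condition of Schwartz \cite{Schwartz}. This is so for Wu and Ghosal \cite{WG} and for Page, Bhattacharya, and Dunson \cite{PBD}. Canale and De~Blasi \cite{CD} proved Hellinger consistency for multivariate location-scale mixtures under similar regularity conditions and a moment of order greater than two. For univariate location mixtures, Bariletto and Walker \cite{BW} recently reduced the assumptions to Kullback--Leibler support and a logarithmic moment. Berenfeld, Rosa, and Rousseau \cite{BRR} obtained contraction rates for densities in a thin tube around one manifold, and left open the case of data on the manifold. Chakraborty and Nguyen \cite{CN} proved identifiability for mixtures on affine subspaces, with posterior rates in a parametric model with noise.

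For singular distributions, Chae, Kim, Kim, and Lin \cite{CKKL} observed that likelihood methods can fail, and restored consistency by adding noise to the data. Deep generative methods for stratified spaces are studied in \cite{MTL}. The Dirichlet process is weakly consistent everywhere, with exponential bounds along deterministic sequences \cite{GO}, but it has no likelihood and no subspaces. To our knowledge no earlier result identifies the Gaussian mixture priors that are consistent at every distribution.

We do this for the mixture of subspaces. Let $\nu$ be the prior of the precisions and put $\Lambda(s)=(\int\lambda^s\,d\nu)^{1/s}$. Consider three increasingly strong conditions, with limits as $s\to\infty$:
\begin{align}
&\kappa:=\sup\nolimits_{s\ge1/2}\Lambda(2s)/\Lambda(s)<\infty,\tag{M1}\label{M1}\\
&\Lambda(2s)/\Lambda(s)\to1,\tag{M2}\label{M2}\\
&\Lambda(s\Lambda(s))/\Lambda(s)\to1.\tag{M3}\label{M3}
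\end{align}
Theorem~\ref{weak} shows that \eqref{M2} is necessary and sufficient for weak consistency at every Borel probability measure. Theorem~\ref{strong} concerns strong consistency, in a sense that reduces to Hellinger consistency for Lebesgue densities. Given \eqref{M1}, it shows that \eqref{M2} is necessary and sufficient on unions of subspaces, and that \eqref{M3} is necessary and sufficient on unions of manifolds. The Gompertz distribution satisfies all three conditions. The Gamma priors of \cite{SLLM} satisfy only \eqref{M1}. For them our proofs recover the conclusions of \cite{SLLM}, and Theorem~\ref{dimension} shows that they still learn the dimensions of subspaces.

The main idea is to compare a mixture with a modification of itself, since there may be no true density to compare it with. If a mixture is far from the empirical distribution, then multiplying it by a suitable sum of Gaussian bumps raises its likelihood exponentially. The product is again a mixture of subspaces, but each component has split into several, and the prior charges each piece for its large precision. Under \eqref{M2}, a slight reduction of all precisions makes this charge negligible. When \eqref{M2} fails, the charge can exceed the gain, and the posterior keeps a large component unsplit.

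The paper is organized as follows. Section~\ref{model} specifies the model. Section~\ref{bounds} gives bounds on the posterior that hold for arbitrary data. Section~\ref{consist} proves the weak and the strong consistency theorems. Section~\ref{dim} treats the dimension and gives an example. We end with a discussion.

\section{Model specification}\label{model}

\subsection{Notation}
The ambient dimension $m\ge2$ is fixed. We write $B_R$ for the closed ball of radius $R$ about the origin, $\operatorname{O}(m)$ for the orthogonal group, and $y^{(j)}=y(y+1)\cdots(y+j-1)$. Hausdorff measure $\cH^d$ is normalized to agree with Lebesgue measure on $d$-dimensional subspaces, and $\cH^0$ is counting measure. On any Euclidean space, $\varphi_t$ is the density of $\mathcal N(0,t^{-1}I)$. We use the following fact, which follows by discretizing the convolution $h*\varphi_\beta$.

\begin{enumerate}
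\item[$(*)$] Let $h\ge0$ be continuous with compact support in $\R^d$, and let $\delta>0$. For every large enough $\beta$ there is a finite sum $\sum_jc_j\varphi_\beta(\cdot-y_j)$, with $c_j\ge0$ and $\sum_jc_j=\int h$, that is uniformly within $\delta$ of $h$.
\end{enumerate}

\subsection{Likelihood specification}
A \emph{component} $\vartheta$ consists of a dimension $d\in\{0,\dots,m\}$, a matrix $O=[o_1,\dots,o_m]\in\operatorname{O}(m)$, a center $\xi\in\R^m$, and precisions $\lambda_1,\dots,\lambda_m>0$ with $\lambda_{d+1}=\dots=\lambda_m$. This common value is the \emph{residual precision}, and $\lambda_1,\dots,\lambda_{\min(d+1,m)}$ are the \emph{free precisions}. We put $\lb=\max_j\lambda_j$. The density of the component is
\[
\phi_\vartheta(x)=\prod\nolimits_{j=1}^m(\lambda_j/2\pi)^{1/2}\exp\bigl(-\tfrac12\lambda_j\langle o_j,x-\xi\rangle^2\bigr).
\]
In the notation of \cite{SLLM}, $U=[o_1,\dots,o_d]$, $\xi=U\mu+\theta$, $\Sigma^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and $\sigma^{-2}$ is the residual precision. A \emph{mixture} is a list of $K$ components with a probability vector $w$. We use the same letter for a mixture and its density $f=\sum_{k=1}^Kw_k\phi_{\vartheta_k}$.

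\subsection{Prior specification and the moments of the precision}
The prior $\Pi$ is
\[
K\sim p,\qquad w\mid K\sim\operatorname{Dir}_K(\alpha),\qquad \vartheta_1,\dots,\vartheta_K\mid K,w\ \text{ i.i.d.\ from } H,
\]
with $\alpha>0$ fixed. No fixed $K$ gives consistency at all densities, and the proofs in \cite{SLLM} let $K$ grow. We make $K$ random, as in \cite{MH}, and assume the following throughout.
\begin{enumerate}[\upshape (P1)]
\item There are $b_0>0$ and $\rho<1$ such that $p(k+1)\ge(k+1)^{-b_0}p(k)>0$ for all $k\ge1$, and $p(k+1)\le\rho\,p(k)$ for all large $k$.
\item Under $H$ every dimension has positive probability. Given $d$, the law of $(O,\xi)$ dominates $c_0e^{-\|\xi\|^2/c_0}\,dO\,d\xi$ for some $c_0>0$, where $dO$ is Haar measure.
\item Given $(d,O,\xi)$, the free precisions are i.i.d.\ from a law $\nu$ on $(0,\infty)$ with unbounded support and finite moments of all positive orders.
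\end{enumerate}

Condition (P1) holds if $K-1$ is Poisson or geometric. Condition (P2) holds if the subspace comes from a uniform or von~Mises--Fisher draw on the Conway--Hardin--Sloane sphere, as in \cite{SLLM}, with uniformly chosen bases and normal $\mu$ and $\theta$. With $N=m(m+1)/2$, it gives a constant $c>0$ such that
\begin{equation}\label{smallball}
H\bigl(\|O-O_0\|\le y,\ \|\xi-\xi_0\|\le y\bigm| d\bigr)\ge c\,e^{-\|\xi_0\|^2/c}y^N
\end{equation}
for all $(O_0,\xi_0)$ and $0<y\le1$. In (P3), unbounded support is needed to approximate a point mass. Finite moments ensure that the posterior $\Pi_n=\Pi(\,\cdot\mid x_1,\dots,x_n)$ is defined by Bayes' formula for all data.

The function $\Lambda$ is continuous and increases to infinity, so \eqref{M3}$\Rightarrow$\eqref{M2}$\Rightarrow$\eqref{M1}. We write $\Lambda_n=\Lambda(n)$ and $\psi(t)=-\log\nu[t,\infty)$. The following lemma is of a type familiar from the theory of slow and rapid variation \cite{BGT}.

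\begin{lemma}\label{tails}
\begin{enumerate}[\upshape (i)]
\item For $s>0$ and $a>1$,
\[
\psi(a\Lambda(s))\ge s\log a,\qquad \psi(2^{-1/s}\Lambda(s))\le\log4+2s\log\frac{\Lambda(2s)}{\Lambda(s)}.
\]
\item Under \eqref{M1}, $\log\Lambda_n=O(\log n)$, and $\psi(t)\ge t^\gamma$ for some $\gamma>0$ and all large $t$.
\item Condition \eqref{M2} holds if and only if $\psi(at)/\psi(t)\to\infty$ for every $a>1$. In that case $\psi(\Lambda(s)/a)/s\to0$ and $\psi(a\Lambda(s))/s\to\infty$ for every $a>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) consists of the Markov and Paley--Zygmund inequalities for $\lambda^s$. Under \eqref{M1}, $\Lambda$ grows at most polynomially, so (ii) follows from (i).

Assume \eqref{M2}. By (i), $\psi(\Lambda(s)/a)=o(s)$. For fixed $j$ and large $s$ we have $a\Lambda(s)\ge\sqrt a\,\Lambda(2^js)$, so $\psi(a\Lambda(s))\ge2^js\log\sqrt a$. This proves both limits. Since $\Lambda$ takes all large values, they give $\psi(a^2t)/\psi(t)\to\infty$.

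Conversely, fix $a>1$. Given a large $s$, let $t$ be the largest integer power of $a$ with $\psi(t)\le s\log a$. Then $\Lambda(s)\ge te^{-\psi(t)/s}\ge t/a$. For large $s$ the hypothesis gives $\psi(a^{j+1}t)\ge4^j\psi(at)\ge4js\log a$ for all $j\ge1$. Hence
\[
\Lambda(2s)^{2s}\le(a^2t)^{2s}+\sum\nolimits_{j\ge1}(a^{j+2}t)^{2s}a^{-4js}=(a^2t)^{2s}(1+o(1)).
\]
So $\limsup\Lambda(2s)/\Lambda(s)\le a^3$, and $a>1$ was arbitrary.
\end{proof}

A Gamma law, truncated from below or not, has $\Lambda(s)\sim cs$. It satisfies \eqref{M1} but not \eqref{M2}. The Gompertz law $\psi(t)=e^t-1$ has $\Lambda(s)\sim\log s$ by (iii), and satisfies \eqref{M3}. If $\psi(t)=\exp((\log t)^q)$ for large $t$, with $q>1$, then $\Lambda(s)\sim\exp((\log s)^{1/q})$. Here \eqref{M2} holds, and \eqref{M3} holds exactly when $q>2$.

\section{Posterior bounds}\label{bounds}

In this section $x_1,\dots,x_n$ are arbitrary points of $\R^m$. When convenient we augment the model by labels, which record the component that generated each observation.

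\subsection{A sieve that holds for all data}
Our sieve has a complement of small posterior mass, whatever the data. Bariletto and Walker \cite{BW} use sieves selected by the posterior in this sense for location mixtures.

\begin{lemma}\label{sieve}
There is an integer $C_0$ such that $\Pi_n(K>C_0n)\le e^{-2n}$ for all $n\ge1$ and all data. Under \eqref{M1} there is also a constant $C_1$ such that
\[
\cF_n=\Bigl\{f:K\le C_0n,\ \sum\nolimits_k\psi(\lb_k)\le C_1n\Bigr\}
\]
satisfies $\Pi_n(\cF_n^c)\le2e^{-2n}$ for all $n\ge1$ and all data.
\end{lemma}

\begin{proof}
Condition on the partition of $\{1,\dots,n\}$ induced by the labels, and suppose it has $t$ blocks. The data are then independent of $K$. As in \cite{MH}, the law of $K$ is proportional to $p(k)V(k)$, where $V(k)=k(k-1)\cdots(k-t+1)/(\alpha k)^{(n)}$. For $k\ge n$,
\[
V(k)\le\alpha^{-n}n^{t-n},\qquad V(n)\ge(e(\alpha+1))^{-n}n^{t-n},\qquad p(k)\le C\rho^{k-n}p(n).
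\]
Summing $p(k)V(k)/(p(n)V(n))$ over $k>C_0n$ proves the first claim for large $C_0$.

Now condition on the data, $K$, the labels, and all $(d_k,O_k,\xi_k)$. The free precisions are independent. Each has a law proportional to $\lambda^qe^{-S\lambda}\nu(d\lambda)$ with $S\ge0$ and $q\in\{0,\frac12,1,\dots\}$, and the exponents $q$ sum to $mn/2$. Since $\nu(\psi>y)\le e^{-y}$, we have $\int e^{\psi/2}d\nu\le2$. The function $\psi$ is nondecreasing and $e^{-S\lambda}$ is nonincreasing. Chebyshev's association inequality and the Cauchy--Schwarz inequality therefore bound the conditional mean of $e^{\psi(\lambda)/4}$ by
\[
\frac{\int\lambda^qe^{\psi/4}\,d\nu}{\int\lambda^q\,d\nu}\le\sqrt2\,\frac{(\int\lambda^{2q}\,d\nu)^{1/2}}{\int\lambda^q\,d\nu}\le\sqrt2\,\kappa^q.
\]
So $\exp(\frac14\sum_k\psi(\lb_k))$ has conditional mean at most $2^{mK/2}\kappa^{mn/2}$. Markov's inequality on $\{K\le C_0n\}$ completes the proof.
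\end{proof}

By Lemma~\ref{tails}, all precisions in $\cF_n$ are at most some $\tau_n\ge\Lambda_n$, where
\begin{equation}\label{tau}
\tau_n=O(\Lambda_n)\ \text{ under \eqref{M1}},\qquad \tau_n\sim\Lambda_n\ \text{ under \eqref{M2}}.
\end{equation}

For $a\ge1$ and $C>0$, let $\cG_n(a,C)$ be the set of mixtures with $\sum_k\psi(\lb_k/a)\le Cn$. On a fixed ball such a mixture has few essentially different components.

\begin{lemma}\label{compress}
Assume \eqref{M1}, and fix $a,C,R$ and $\delta\in(0,1)$. There are $b,\zeta>0$ such that the following hold for large $n$.
\begin{enumerate}[\upshape (i)]
\item Every $f\in\cG_n(a,C)$ has all precisions at most $n^b$. There is a set $I$ of at most $n^{1-\zeta}$ of its components, and there are weights $v_k\ge0$ of sum at most one, such that $f^\circ=\sum_{k\in I}v_k\phi_{\vartheta_k}$ satisfies
\[
e^{-\delta}f^\circ\le f\le e^\delta f^\circ+1/n\quad\text{on }B_R.
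\]
If all precisions of $f$ are at least one, then $\|\xi_k\|^2=O(\log n)$ for $k\in I$, uniformly in $f$.
\item The set $\cG_n(a,C)$ can be split into $e^{o(n)}$ classes such that $f\le e^{3\delta}f'+4/n$ on $B_R$ whenever $f$ and $f'$ are in the same class.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound $n^b$ follows from Lemma~\ref{tails}(ii). Discard the components whose density is below $1/n$ throughout $B_R$. Together they contribute at most $1/n$. For a remaining component with precision matrix $\Omega$, write
\[
\log\phi_\vartheta(x)=c-\tfrac12\|\Omega^{1/2}(x-\xi)\|^2,\qquad c\le\tfrac12mb\log n.
\]
At some $x_0\in B_R$ this is at least $-\log n$. Hence $|c|$ and $\|\Omega^{1/2}(x_0-\xi)\|^2$ are $O(\log n)$. This gives the claim about $\xi_k$, and it gives $\sup_{B_R}|\log\phi_\vartheta|=O(\lb+\log n)$.

The functions $\log\phi_\vartheta$ lie in the space of polynomials of degree at most two, which has dimension $Q=\binom{m+2}2$. Give this space the supremum norm on $B_R$. A ball of radius $y\ge1$ in it splits into $O(y^Q)$ cells of diameter at most $\delta$. The remaining components with $\lb_k\le n^{1/(2Q)}$ thus occupy $O(n^{1/2})$ cells. Keep one of them from each occupied cell, and give it the total weight of those in the cell. By Lemma~\ref{tails}(ii) there are $O(n^{1-\gamma/(2Q)})$ other remaining components, and we keep them all. This proves (i).

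For (ii), partition a ball of polynomial radius that contains all the kept functions $\log\phi_{\vartheta_k}$ into $n^{O(1)}$ cells of diameter at most $\delta$. Record $|I|$ and, for each $k\in I$, the cell of $\log\phi_{\vartheta_k}$ and the integer $\lfloor n^{2+mb/2}v_k\rfloor$. There are $\exp(O(n^{1-\zeta}\log n))$ possible records. If $f$ and $f'$ have the same record, then $f^\circ\le e^\delta f'^\circ+1/n$ on $B_R$. Now apply (i) to both.
\end{proof}

\subsection{Comparison with a competing mixture}
The next lemma allows a small fraction of the observations to be ignored, however extreme they are. Their marginal likelihood cancels from Bayes' formula. This is why no tail condition will be needed.

\begin{lemma}\label{compare}
There are a constant $C_2$ and a function $\omega$, with $\omega(\eta)\to0$ as $\eta\downarrow0$, such that the following holds. Let $n\ge2$ and $0<\eta\le1/2$, and let $A\subseteq\{1,\dots,n\}$ have $|A|\ge(1-\eta)n$. Let $\Gamma_1,\dots,\Gamma_J$, with $1\le J\le n$, be sets of components of positive $H$-measure, and let $v_1,\dots,v_J\ge0$ have sum at most one. Suppose that
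\[
0<g(x_i)\le\sum\nolimits_jv_j\inf_{\vartheta\in\Gamma_j}\phi_\vartheta(x_i)\quad\text{for }i\in A.
\]
Then every measurable set $\cB$ of mixtures satisfies
\[
\Pi_n(\cB)\le\frac{e^{n\omega(\eta)}n^{C_2J}}{\prod_jH(\Gamma_j)}\,\sup_{f\in\cB}\prod_{i\in A}\frac{f(x_i)}{g(x_i)}.
\]
\end{lemma}

\begin{proof}
Put $n_0=n-|A|$. Let $Z_k$ and $Z'_k$ be the marginal likelihoods, given $K=k$, of all observations and of those with $i\notin A$. Put $Z=\sum_kp(k)Z_k$ and $Z'=\sum_kp(k)Z'_k$. Then
\begin{equation}\label{cancel}
\Pi_n(\cB)\le\frac{Z'}{Z}\sup_{f\in\cB}\prod_{i\in A}f(x_i).
\end{equation}
Let $k_0=\max(1,C_0n_0)$. Lemma~\ref{sieve}, applied to the observations with $i\notin A$, gives $\sum_{k\le k_0}p(k)Z'_k\ge\min(\frac12,p(1))Z'$. This is also true when $n_0=0$.

Fix $k\le k_0$, condition on $K=k+J$, and put $W=w_1+\dots+w_k$. The vector $(w_1,\dots,w_k)/W$ is $\operatorname{Dir}_k(\alpha)$ and is independent of $(W,w_{k+1},\dots,w_{k+J})$. Restrict each $\vartheta_{k+j}$ to $\Gamma_j$. In $f(x_i)$, keep only the last $J$ terms if $i\in A$ and only the first $k$ terms otherwise. This gives
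\[
Z_{k+J}\ge Z'_k\prod_jH(\Gamma_j)\ \E\Bigl[W^{n_0}\prod_{i\in A}\sum_jw_{k+j}\inf_{\vartheta\in\Gamma_j}\phi_\vartheta(x_i)\Bigr].
\]
Expand the product over $A$, and let $r=\lceil\alpha(k_0+J)\rceil$. For $n_1+\dots+n_J=|A|$,
\[
\E\Bigl[W^{n_0}\prod_jw_{k+j}^{n_j}\Bigr]=\frac{(\alpha k)^{(n_0)}\prod_j\alpha^{(n_j)}}{(\alpha k+\alpha J)^{(n)}}
\ge\Bigl(\frac{\min(\alpha,1)}n\Bigr)^{J+1}\binom n{n_0}^{-1}\binom{n+r}n^{-1}\prod_jv_j^{n_j}.
\]
Here we used $y^{(s)}\ge\min(\alpha,1)\,s!/n$ for $y\ge\alpha$ and $0\le s\le n$, the bound $(\alpha k+\alpha J)^{(n)}\le n!\binom{n+r}n$, and the multinomial bound $\prod_{j\ge1}n_j!\ge|A|!\prod_jv_j^{n_j}$.

We have $n_0\le\eta n$ and $r\le\alpha C_0\eta n+O(J)$. Raising $r$ by one multiplies $\binom{n+r}n$ by at most $n+1$. With $\binom lj\le(el/j)^j$, this gives $\binom n{n_0}\binom{n+r}n\le e^{n\omega(\eta)}n^{O(J)}$, where $\omega(\eta)=O(\eta\log(1/\eta))$. By (P1), $p(k+J)\ge n^{-O(J)}p(k)$. Summing the expansion, and then summing over $k\le k_0$, we obtain
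\[
Z\ge Z'e^{-n\omega(\eta)}n^{-C_2J}\prod_jH(\Gamma_j)\prod_{i\in A}g(x_i).
\]
Substitute this into \eqref{cancel}.
\end{proof}

Under \eqref{M2} the prior cost of the competitor can be removed.

\begin{lemma}\label{free}
Assume \eqref{M2}. Fix $\delta\in(0,1)$ and put $a=e^{\delta/m}$. There is $T=T(\delta)$ such that, for any fixed $R$ and $C$, the following holds for all large $n$. Let $g\in\cG_n(a,C)$ have all precisions at least $T$. Let $0<\eta\le1/2$ and $|A|\ge(1-\eta)n$, with $x_i\in B_R$ for $i\in A$. Then for every measurable $\cB$,
\begin{equation}\label{key}
\Pi_n(\cB)\le e^{n(\omega(\eta)+3\delta)}\sup_{f\in\cB}\prod_{i\in A}\frac{f(x_i)}{g(x_i)}.
\end{equation}
In particular, $g$ may depend on the data.
\end{lemma}

\begin{proof}
By Lemma~\ref{tails}(iii) there is $T\ge1$ such that $\nu[t/a^2,t)\ge\frac12e^{-\psi(t/a^2)}$ for $t\ge T$. Apply Lemma~\ref{compress}(i) to $g$. For $k\in I$, let $\Gamma_k$ consist of the components obtained from $\vartheta_k$ by moving $O_k$ and $\xi_k$ by at most $n^{-b-1}$ and multiplying each free precision by a factor in $[a^{-2},1)$.

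This change multiplies the normalizing constant by at least $a^{-m}=e^{-\delta}$. On $B_R$ it raises the quadratic form by at most $O(n^{-1}\log n)$. So $\phi_\vartheta\ge e^{-\delta-o(1)}\phi_{\vartheta_k}$ on $B_R$ for $\vartheta\in\Gamma_k$. By \eqref{smallball},
\[
-\log H(\Gamma_k)\le m\psi(\lb_k/a^2)+O(\log n).
\]
For each $\epsilon>0$, Lemma~\ref{tails}(iii) gives a constant $C_\epsilon$ with $\psi(t/a^2)\le\epsilon\psi(t/a)+C_\epsilon$ for all $t$. Thus $-\sum_{k\in I}\log H(\Gamma_k)\le m\epsilon Cn+O(n^{1-\zeta}\log n)$. Since $\epsilon$ is arbitrary, this sum is $o(n)$, uniformly in $g$.

Add one fixed set $\Gamma_0$ of positive $H$-measure whose densities are at least some $c>0$ on $B_R$. Give it weight $v_0=1/(cn)$, and give $\Gamma_k$ weight $(1-v_0)v_k$. On $B_R$ the weighted sum of the infima is at least
\[
1/n+e^{-\delta-o(1)}g^\circ\ge e^{-2\delta-o(1)}g.
\]
Lemma~\ref{compare}, with $J\le n^{1-\zeta}+1$, now gives \eqref{key}.
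\end{proof}

\section{Posterior consistency}\label{consist}

Unless stated otherwise, $x_1,x_2,\dots$ are now i.i.d.\ from a Borel probability measure $P_0$ on $\R^m$.

\subsection{Weak consistency}
The posterior is \emph{weakly consistent} at $P_0$ if, almost surely, $\Pi_n(W)\to1$ for every neighborhood $W$ of $P_0$ in the topology of weak convergence.

\begin{theorem}\label{weak}
The following are equivalent.
\begin{enumerate}[\upshape (a)]
\item The posterior is weakly consistent at every Borel probability measure on $\R^m$.
\item The posterior is weakly consistent at every distribution with a bounded, compactly supported density on a line.
\item Condition \eqref{M2} holds.
\end{enumerate}
Moreover, assume \eqref{M2}, and let $x_1,x_2,\dots$ be any sequence whose empirical measures converge weakly to $P_0$. Then for every continuous $h:\R^m\to[0,1]$ and every $\epsilon>0$,
\begin{equation}\label{hoeff}
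\limsup_{n\to\infty}\frac1n\log\Pi_n\Bigl(\Bigl|\int hf\,dx-\int h\,dP_0\Bigr|\ge\epsilon\Bigr)\le-2\epsilon^2.
\end{equation}
\end{theorem}

\begin{proof}
Empirical measures of i.i.d.\ samples converge weakly almost surely, so \eqref{hoeff} implies (a). Clearly (a) implies (b).

\smallskip\noindent\emph{Proof of \eqref{hoeff} under \eqref{M2}.}
We may take $\epsilon\le1$. Write $h_0=\int h\,dP_0$. By Lemma~\ref{sieve} and the symmetry $h\mapsto1-h$, it suffices to bound the posterior mass of
\[
\cB_n=\Bigl\{f\in\cF_n:\int hf\ge h_0+\epsilon\Bigr\}.
\]
Fix $\delta,\eta\in(0,1/2)$, and take $a$ and $T$ from Lemma~\ref{free}. Choose $R$ with $P_0(\|x\|\ge R)<\eta$. For large $n$, the set $A=\{i\le n:x_i\in B_R\}$ has at least $(1-\eta)n$ elements.

Let $u=e^{-4\epsilon h}$. Apply $(*)$ to the product of $u$ and a continuous cutoff that equals one on $B_R$. Since $u$ is bounded away from zero, we obtain $\beta\ge T$ and $\tilde u=\sum_{j=1}^Lc_j\varphi_\beta(\cdot-y_j)$ such that
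\[
\tilde u\le e^\delta u\ \text{ on }\R^m,\qquad \tilde u\ge e^{-\delta}u\ \text{ on }B_R.
\]
If $\cB_n$ is nonempty, choose $f\in\cB_n$ for which $\prod_{i\in A}f(x_i)$ is at least half of its supremum over $\cB_n$. The supremum is finite by \eqref{tau}. Put $g=\tilde uf/\int\tilde uf$.

The product $\varphi_\beta(\cdot-y)\phi_\vartheta$ is a multiple of a component density with the same $d$ and $O$ and with precisions $\lambda_j+\beta$. Hence $g$ is a mixture with $LK$ components and all precisions at least $T$. Since $(\lambda+\beta)/a\le\max\{\lambda,\beta/(a-1)\}$, we have $g\in\cG_n(a,C)$ with
\[
C=L\bigl(C_1+C_0\psi(\beta/(a-1))\bigr).
\]
So Lemma~\ref{free} applies to $g$.

Hoeffding's lemma \cite{Hoeffding} states that $\log\E e^{-tY}\le-t\E Y+t^2/8$ for $Y$ with values in $[0,1]$. It gives $\log\int uf\le-4\epsilon h_0-2\epsilon^2$. Therefore
\[
\log\frac{f(x)}{g(x)}=\log\frac{\int\tilde uf}{\tilde u(x)}\le2\delta-2\epsilon^2+4\epsilon(h(x)-h_0),\qquad x\in B_R.
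\]
Sum this over $x_i$ with $i\in A$, and use $n^{-1}\sum_{i\le n}h(x_i)\to h_0$. By \eqref{key},
\[
\limsup n^{-1}\log\Pi_n(\cB_n)\le\omega(\eta)+5\delta-2\epsilon^2(1-\eta)+4\epsilon\eta.
\]
Letting $\delta,\eta\downarrow0$ proves \eqref{hoeff}.

\smallskip\noindent\emph{Proof that} (b) \emph{implies} (c).
Suppose \eqref{M2} fails. Put $\ell=\log\Lambda$, $s_n=(m-1)n/2$, and
\[
G_n=(s_n-N)\,\ell(s_n-N)-s_n\ell(s_n/8).
\]
We claim that $\limsup G_n/n>0$. Otherwise, given a large real $s$, choose $n$ with $4s\le s_n\le8s$. Monotonicity of $\ell$ gives
\[
(1-N/s)\,\ell(2s)\le\ell(s)+o(1).
\]
Iterating along powers of two, for which $\sum N/s$ converges, yields $\ell(s)=O(\log s)$. The same inequality then gives $\ell(2s)-\ell(s)\to0$, which is \eqref{M2}. This proves the claim. Fix $\Delta>0$ and an infinite set of $n$ on which $G_n\ge3\Delta n$.

Let $F$ be the first coordinate axis, and let $\beta>0$ be in the support of $\nu$. Let $P_0$ be the law with density $\varphi_\beta$ on $F$, conditioned on a compact interval of probability at least $e^{-\Delta}$. Its density on $F$ satisfies $f_0\le e^\Delta\varphi_\beta$. Let $\mathcal S_n$ be the event that no label is used more than $n/8$ times. Write $\Pi_n(\mathcal S_n)=Y/Z$, where $Z$ is the marginal likelihood and $Y$ is the contribution of $\mathcal S_n$ to it.

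The integral $\int_F\phi_\vartheta\,d\cH^1$ is a value of the marginal density of the component on $F^\perp$. It is therefore at most $(\lb/2\pi)^{(m-1)/2}$. For label counts $n_k\le n/8$, Jensen's inequality gives
\[
\prod_k\E_H\lb^{(m-1)n_k/2}\le\bigl(\E_H\lb^{s_n/8}\bigr)^8\le m^8\Lambda(s_n/8)^{s_n}.
\]
Hence the integral of $Y$ over $F^n$ is at most $m^8(\Lambda(s_n/8)/2\pi)^{s_n}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely for large $n$,
\begin{equation}\label{num}
Y\le n^2m^8\bigl(\Lambda(s_n/8)/2\pi\bigr)^{s_n}\prod\nolimits_{i\le n}f_0(x_i).
\end{equation}

To bound $Z$ from below, take $K=1$ and $d=1$. Take $\lambda_1$ in a small neighborhood of $\beta$, a residual precision $\lambda\ge t_0$, and $O$ and $\xi$ within $1/\lambda$ of the identity and the origin. For $x$ in the support of $P_0$ and $j\ge2$, we have $\lambda\langle o_j,x-\xi\rangle^2=O(1/\lambda)$. If the neighborhood is small and $t_0$ is large, then on that support
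\[
\phi_\vartheta\ge e^{-\Delta}(\lambda/2\pi)^{(m-1)/2}\varphi_\beta\ge e^{-2\Delta}(\lambda/2\pi)^{(m-1)/2}f_0.
\]
By \eqref{smallball}, for some $c>0$,
\begin{equation}\label{den}
Z\ge c\,e^{-2\Delta n}(2\pi)^{-s_n}\int_{[t_0,\infty)}\lambda^{s_n-N}d\nu\ \prod\nolimits_{i\le n}f_0(x_i).
\end{equation}
The integral is at least $\frac12\Lambda(s_n-N)^{s_n-N}$ for large $n$. Dividing \eqref{num} by \eqref{den} gives $\Pi_n(\mathcal S_n)\le Cn^2e^{2\Delta n-G_n}$, which tends to zero along the chosen subsequence.

Given $K\le C_0n$ and labels with $n_k>n/8$, the posterior of $w_k$ is a Beta law. Its mean is at least $2w_*$, where $w_*=1/(16+16\alpha C_0)$, and its variance is at most $1/n$. By Lemma~\ref{sieve} and Chebyshev's inequality, $\Pi_n(\max_kw_k\ge w_*)\to1$ along the subsequence.

It remains to show that mixtures with a weight at least $w_*$ cannot converge weakly to $P_0$. If they did, the corresponding components would form a tight sequence. A subsequence would converge to a possibly degenerate normal law $P'$ with $w_*P'\le P_0$. This law would have compact support and so be a point mass. That is impossible, since $P_0$ has no atoms. Thus (b) fails.
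\end{proof}

\subsection{Strong consistency on stratified spaces}
Call $P_0$ \emph{stratified} if
\[
P_0=\sum\nolimits_lf_0\,\cH^{d_l}|_{S_l},
\]
where the $S_l$ are finitely or countably many disjoint Borel sets, each $S_l$ lies in an embedded $C^1$ submanifold $M_l$ of dimension $d_l\in\{0,\dots,m\}$, and $f_0$ is a positive Borel function on $\bigcup_lS_l$. Compare \cite{Vigneaux}. Call $P_0$ \emph{flat} if the $M_l$ can be taken to be affine subspaces. Put $d(x)=d_l$ on $S_l$. The measure $P_0$ determines $d(\cdot)$ and $f_0$ up to null sets.

Every countable mixture of densities on $C^1$ submanifolds is stratified, however the manifolds intersect. To see this, remove from each manifold those of lower dimension and the earlier ones of equal dimension, and add the densities on overlaps of equal dimension.

A mixture $f$ is at maximal Hellinger distance from every singular law, so we compare $f$ with $f_0$ after rescaling. A normal density of precision $\Lambda_n$ in $m-d$ transverse directions has height $(\Lambda_n/2\pi)^{(m-d)/2}$. Accordingly we set
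\[
r_f(x)=\Bigl(\frac{2\pi}{\Lambda_n}\Bigr)^{(m-d(x))/2}\frac{f(x)}{f_0(x)},\qquad
D_n(f)=\int\min\bigl\{1,(\sqrt{r_f}-1)^2\bigr\}\,dP_0.
\]
The posterior is \emph{strongly consistent} at $P_0$ if $\Pi_n(D_n\ge\epsilon)\to0$ almost surely for every $\epsilon>0$. If $f_0$ is a Lebesgue density, then $r_f=f/f_0$ and $\|f-f_0\|_1=2\int(1-r_f)_+dP_0$. It follows that
\[
\tfrac1{16}\|f-f_0\|_1^2\le D_n(f)\le\|f-f_0\|_1,
\]
so in that case the definition is ordinary Hellinger consistency.

We need two lemmas. Let $P_0$ be stratified and fix $\eta\in(0,1/2)$. By Lusin's theorem there are finitely many compact sets $E_l\subseteq S_l$ whose union $E$ has $P_0(E)>1-\eta$, and such that $f_0$ is continuous on $E$. Then $f_0$ is bounded above and away from zero on $E$, and the $E_l$ are a positive distance apart. Put $A=\{i\le n:x_i\in E\}$. Almost surely $|A|\ge(1-\eta)n$ for large $n$.

\begin{lemma}\label{geometry}
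\begin{enumerate}[\upshape (i)]
\item As $t\to\infty$, uniformly over mixtures $f$ with all precisions at most $t$,
\[
\sum\nolimits_l(2\pi/t)^{(m-d_l)/2}\int_{E_l}f\,d\cH^{d_l}\le1+o(1).
\]
\item Fix $\delta\in(0,1)$ and $T>0$. For all large $t$ there is a mixture $g_t$ with $O(t^{m/2})$ components and all precisions in $[T,t]$ such that
\begin{equation}\label{competitor}
g_t(x)\ge e^{-3\delta}(t/2\pi)^{(m-d(x))/2}f_0(x),\qquad x\in E.
\end{equation}
If $P_0$ is flat, the number of components can be taken independent of $t$. If $P_0$ has a Lebesgue density, $g_t$ can be taken independent of $t$, with components in the support of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
For bounded $h$ with compact support in $M_l$, put
\[
I_th(y)=\int_{M_l}(t/2\pi)^{d_l/2}e^{-t\|x-y\|^2/2}h(x)\,d\cH^{d_l}(x).
\]
We claim that
\begin{equation}\label{blowup}
\limsup_{t\to\infty}\sup_{y\in\R^m}I_t1_{E_l}(y)\le1,\qquad I_th\to h\ \text{ uniformly on $E_l$ if $h$ is continuous}.
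\end{equation}
It suffices to consider sequences with $t\to\infty$ along which $y$ either stays away from the support of the integrand or converges to a point $z\in M_l$. In the first case the integral tends to zero. In the second case, the part outside any fixed neighborhood of $z$ tends to zero. In a small neighborhood, $M_l$ is a $C^1$ graph over its tangent space at $z$, with area element as close to one as we wish. Projection onto that tangent space does not increase distances, and it changes distances between points of the graph by a factor as close to one as we wish. Comparison with the Gaussian integral on the tangent space gives \eqref{blowup}.

A mixture as in (i) is the convolution of $\varphi_t$ with a probability measure. The sum in (i) is thus at most $\sup_y\sum_lI_t1_{E_l}(y)$. Every $y$ is at least a fixed distance from all but one of the $E_l$, so (i) follows from \eqref{blowup}.

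For (ii), extend $f_0|_{E_l}$ to a continuous function $h_l\ge0$ with compact support in $M_l$. By shrinking the supports, we may assume that $\mu=\sum_lh_l\cH^{d_l}|_{M_l}$ has mass at most $e^\delta$. By \eqref{blowup}, for large $t$,
\[
(\mu*\varphi_t)(x)\ge e^{-\delta}(t/2\pi)^{(m-d(x))/2}f_0(x),\qquad x\in E.
\]
Put $\varrho=\delta/m$. Move the mass of $\mu$ to $O(t^{m/2})$ grid points, by displacements $v$ with $\|v\|\le\varrho/\sqrt t$. The inequality $\|z+v\|^2\le(1+\varrho)(\|z\|^2+\|v\|^2/\varrho)$ gives
\[
\varphi_{t/(1+\varrho)}(z+v)\ge(1+\varrho)^{-m/2}e^{-\varrho/2}\varphi_t(z)\ge e^{-\delta}\varphi_t(z).
\]
Convolving the discrete measure with $\varphi_{t/(1+\varrho)}$ and normalizing gives $g_t$.

If $P_0$ is flat, apply $(*)$ inside each $M_l$ instead, with a fixed $\beta\ge T$ in the support of $\nu$. This gives a finite Gaussian sum on $M_l$ that has the same mass as $h_l$ and is at least $e^{-\delta}f_0$ on $E_l$. When $M_l$ is a point we use $h_l$ itself. Multiply each sum by $\varphi_t$ in the directions normal to $M_l$, add over $l$, and normalize. When every $M_l$ is $\R^m$, no factor depends on $t$.
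\end{proof}

Under \eqref{M2} we will use $g_t$ at
\begin{equation}\label{tn}
t_n=\Lambda\bigl(n\Lambda_n^{-m/2}\bigr).
\end{equation}
Since $\Lambda_n=n^{o(1)}$, the argument in \eqref{tn} tends to infinity. It reaches $n$ after $O(\log\Lambda_n)$ doublings. Together with Lemma~\ref{tails}(iii), this gives
\begin{equation}\label{tnprop}
\log t_n\sim\log\Lambda_n,\qquad t_n^{m/2}\psi(t_n/a)=o(n)\quad\text{for every }a>1.
\end{equation}
So Lemma~\ref{free} applies to $g_{t_n}$.

The second lemma is a bracketing bound in the manner of Wong and Shen \cite{WS}.

\begin{lemma}\label{bracket}
Assume \eqref{M1}. Let $\cB_n\subseteq\cF_n$ and $q_n\in(0,1]$ be nonrandom, with $q_n\log n\to\infty$. Then almost surely
\[
\sup_{f\in\cB_n}\frac{q_n}n\sum_{i\in A}\log r_f(x_i)\le\sup_{f\in\cB_n}\int_E(r_f^{q_n}-1)\,dP_0+o(1).
\]
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$, and apply Lemma~\ref{compress}(ii) on a ball containing $E$. From each class that meets $\cB_n$, choose a representative $f'\in\cB_n$. Every $f$ in the class satisfies $r_f\le e^{3\delta}(r_{f'}+C/n)$ on $E$, for a constant $C$. By independence,
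\[
\E\prod_{i\in A}\bigl(r_{f'}(x_i)+C/n\bigr)^{q_n}\le\exp\Bigl(n\int_E(r_{f'}^{q_n}-1)\,dP_0+n(C/n)^{q_n}\Bigr),
\]
and $(C/n)^{q_n}\to0$. The probability that one of the $e^{o(n)}$ products exceeds $e^{\delta n}$ times its mean is summable in $n$. So the claim holds almost surely with an additional error $4\delta$. Let $\delta\downarrow0$ along a sequence.
\end{proof}

Part (i) of the next theorem contains the strong consistency theorem of \cite{SLLM}. Parts (ii) and (iii) treat distributions without a density.

\begin{theorem}\label{strong}
Assume \eqref{M1}. The posterior is strongly consistent
\begin{enumerate}[\upshape (i)]
\item at every $P_0$ with a Lebesgue density;
\item at every flat $P_0$ if and only if \eqref{M2} holds;
\item at every stratified $P_0$ if and only if \eqref{M3} holds.
\end{enumerate}
Under each of these sufficient conditions, $\limsup n^{-1}\log\Pi_n(D_n\ge\epsilon)\le-\epsilon$ almost surely for every $\epsilon>0$.
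\end{theorem}

\begin{proof}
\emph{Sufficiency.} We may take $\epsilon\le1$. Put $\cB_n=\{f\in\cF_n:D_n(f)\ge\epsilon\}$. Uniformly on $\cF_n$ we have $\int_Er_f\,dP_0\le1+o(1)$. This is immediate in case (i). In the other cases it follows from Lemma~\ref{geometry}(i) and \eqref{tau}. For $f\in\cB_n$ we also have $\int_E(\sqrt{r_f}-1)^2dP_0\ge\epsilon-\eta$. Since $2(\sqrt r-1)=r-1-(\sqrt r-1)^2$, Lemma~\ref{bracket} with $q_n=1/2$ gives
\begin{equation}\label{badlik}
\sup_{f\in\cB_n}\frac1n\sum_{i\in A}\log r_f(x_i)\le2\eta-\epsilon+o(1).
\end{equation}

Fix $\delta\in(0,1)$. In each case we find, for large $n$, a mixture $g$ that satisfies \eqref{key} and has $r_g\ge e^{-4\delta}$ on $E$.

In case (i), take the fixed mixture of Lemma~\ref{geometry}(ii). Then \eqref{key} follows from Lemma~\ref{compare}, with the $\Gamma_j$ small fixed neighborhoods of its components.

In case (ii), take $g=g_{\Lambda_n}$ with a bounded number of components. Since $\psi(\Lambda_n/a)=o(n)$, Lemma~\ref{free} applies.

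In case (iii), take $g=g_{t_n}$. It remains to check that $t_n\sim\Lambda_n$. Iterating \eqref{M3} gives $\Lambda(s\Lambda(s)^m)\sim\Lambda(s)$. For $s=n\Lambda_n^{-m/2}$ and large $n$, \eqref{tnprop} gives $\Lambda(s)=t_n\ge\Lambda_n^{1/2}$. Hence $s\le n\le s\Lambda(s)^m$, and $t_n\sim\Lambda_n$ follows.

Now $f/g=r_f/r_g$ on $E$, so \eqref{key} and \eqref{badlik} give
\[
\limsup n^{-1}\log\Pi_n(\cB_n)\le\omega(\eta)+7\delta+2\eta-\epsilon.
\]
Let $\delta,\eta\downarrow0$ along sequences, and use Lemma~\ref{sieve}.

\smallskip\noindent\emph{Necessity.}
Let $P_0$ be uniform on a finite set or on the unit sphere, and take $E$ to be its support. Let $\pi_n$ be the supremum of the $P_0$-mass of the slabs $\{x:|\langle o,x-\xi\rangle|\le\Lambda_n^{-1/3}\}$ with $\|o\|=1$. We show that strong consistency at $P_0$ implies, for each $a>1$ and all large $n$,
\begin{equation}\label{slab}
\psi(\Lambda_n/a)\le\frac{2C_1}{1-a^{-1/2}}\,n\pi_n.
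\end{equation}

By strong consistency and Lemma~\ref{sieve}, there are $f=f_n\in\cF_n$ with $D_n(f)\to0$. Hence $\int\min(1,r_f)\,dP_0\to1$. Write $f=f'+f''$, where $f''$ is the weighted sum of the $J_n$ components with $\lb_k>\Lambda_n/a$. The support of $P_0$ has codimension at least one, so Lemma~\ref{geometry}(i) gives $\int r_{f'}\,dP_0\le a^{-1/2}+o(1)$.

Outside one slab, each component of $f''$ has density at most $\tau_n^{m/2}\exp(-\Lambda_n^{1/3}/(2a))$. This tends to zero by \eqref{tau}. So $r_{f''}=o(1)$ outside $J_n$ slabs, and
\[
1-o(1)\le J_n\pi_n+a^{-1/2}.
\]
Since $J_n\psi(\Lambda_n/a)\le C_1n$, this proves \eqref{slab}.

First take $L$ points, no $m+1$ of them in a hyperplane. Then $\pi_n\le m/L$ for large $n$. If the posterior is strongly consistent at every flat law, then $L$ is arbitrary, and \eqref{slab} gives $\psi(\Lambda_n/a)=o(n)$. On the other hand, $\psi(a\Lambda(n/4))\ge\frac n4\log a$ by Lemma~\ref{tails}(i). Hence $\Lambda_n\le a^2\Lambda(n/4)$ for large $n$. Choosing an integer $n\in[2s,4s]$ and letting $a\downarrow1$ proves \eqref{M2}.

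Now suppose the posterior is strongly consistent at every stratified law. Then \eqref{M2} holds. For the sphere, each coordinate has density at most $C(1-y^2)^{-1/2}$, so $\pi_n=O(\Lambda_n^{-1/6})$. Compare \eqref{slab} with
\[
\psi\bigl(a\Lambda(n\Lambda_n^{-1/7})\bigr)\ge n\Lambda_n^{-1/7}\log a.
\]
This gives $\Lambda(n\Lambda_n^{-1/7})\sim\Lambda_n$. By \eqref{M2}, multiplying the argument of $\Lambda$ by a factor bounded above and below changes its value by a factor $1+o(1)$. So the relation extends to real arguments, and seven iterations give $\Lambda(y/\Lambda(y))\sim\Lambda(y)$. For $y=s\Lambda(s)$ and large $s$ we have $y/\Lambda(y)\le s\le y$. This proves \eqref{M3}.
\end{proof}

\section{Learning the dimension}\label{dim}

\subsection{Consistency for the local dimension}
The height of a smoothed density reveals the codimension of the data. This idea underlies the dimension estimator of Tempczyk et al.\ \cite{LIDL}. Here the posterior supplies the smoothing. For a mixture $f$, let $\hat d_f(x)$ be the integer nearest to
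\[
m-2\log f(x)/\log\Lambda_n,
\]
with ties rounded down. This function can be computed from a posterior draw without knowledge of $P_0$.

\begin{theorem}\label{dimension}
Suppose that $P_0$ is flat and \eqref{M1} holds, or that $P_0$ is stratified and \eqref{M2} holds. Then for every $\epsilon>0$,
\[
\Pi_n\bigl(f:P_0\{x:\hat d_f(x)\ne d(x)\}\ge\epsilon\bigr)\to0\quad\text{almost surely}.
\]
\end{theorem}

\begin{proof}
Take $\epsilon\le1$, and choose $E$ and $A$ as before with $\eta=\epsilon/4$. We first find nonrandom $b_n$, with $1\le b_n=o(\log\Lambda_n)$, such that almost surely for large $n$ and every measurable $\cB$,
\begin{equation}\label{rough}
\Pi_n(\cB)\le e^{nb_n}\sup_{f\in\cB}\prod_{i\in A}r_f(x_i).
\end{equation}
Under \eqref{M2} this follows from Lemma~\ref{free} for $g_{t_n}$, together with \eqref{competitor} and \eqref{tnprop}.

In the flat case under \eqref{M1}, fix for each $E_l$ a center in $M_l$ and an orthogonal matrix whose first $d_l$ columns are parallel to $M_l$. Let $\Gamma_l$ consist of the components of dimension $d_l$ with $(O,\xi)$ within $1/\Lambda_n$ of this pair, with $\lambda_1,\dots,\lambda_{d_l}$ in a fixed compact subinterval of $(0,\infty)$ of positive $\nu$-mass, and, if $d_l<m$, with residual precision in $[\Lambda_n/2,8\kappa^2\Lambda_n)$. By Lemma~\ref{tails}(i), the last interval has $\nu$-mass at least $\frac18\kappa^{-2n}$. Hence $H(\Gamma_l)\ge e^{-O(n)}$. Moreover $\phi_\vartheta\ge c\Lambda_n^{(m-d_l)/2}$ on $E_l$ for $\vartheta\in\Gamma_l$, with $c>0$ fixed. Lemma~\ref{compare} with equal weights gives \eqref{rough} with constant $b_n$.

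Let $\cB_n$ be the intersection of $\cF_n$ with the set in the theorem, and let $f\in\cB_n$. By Lemma~\ref{geometry}(i) and \eqref{tau}, $\int_Er_f\,dP_0\le C$. If $x\in E$ and $\hat d_f(x)\ne d(x)$, then $|\log r_f(x)|\ge\frac14\log\Lambda_n-O(1)$. By Markov's inequality, the subset of $E$ where $r_f\ge\Lambda_n^{1/5}$ has mass $o(1)$. So for large $n$ the subset where $r_f\le\Lambda_n^{-1/5}$ has mass at least $\epsilon/2$.

Put $q_n=(b_n\log\Lambda_n)^{-1/2}$. Then $q_nb_n\to0$ and $q_n\log\Lambda_n\to\infty$, and so $q_n\log n\to\infty$ by Lemma~\ref{tails}(ii). Using $r^q-1\le qr$ for $0<q\le1$, we get
\[
\int_E(r_f^{q_n}-1)\,dP_0\le Cq_n-\frac\epsilon2\bigl(1-\Lambda_n^{-q_n/5}\bigr)=-\frac\epsilon2+o(1).
\]
Lemma~\ref{bracket} and \eqref{rough} give $n^{-1}\log\Pi_n(\cB_n)\le b_n-\epsilon/(3q_n)$ for large $n$, and the right side tends to $-\infty$. Lemma~\ref{sieve} completes the proof.
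\end{proof}

\subsection{A line and a plane}
The synthetic example of \cite{SLLM} is a line meeting a plane in $\R^3$. Remove the noise. Give each set probability $1/2$, with an arbitrary density $g_1$ on the line and an arbitrary density $g_2$ on the plane. Under the Gompertz prior the posterior is weakly consistent. By Theorem~\ref{strong}, with posterior probability tending to one,
\[
f(x)=(1+o(1))\frac{\log n}{2\pi}\,\frac{g_1(x)}2\ \text{ on the line},\qquad
f(x)=(1+o(1))\sqrt{\frac{\log n}{2\pi}}\,\frac{g_2(x)}2\ \text{ on the plane},
\]
outside a set of vanishing $P_0$-mass. The same holds for a $C^1$ curve and a $C^1$ surface, even if they are tangent or one contains the other. Under a Gamma prior, $\hat d_f$ still distinguishes the line from the plane.

\section{Discussion}

Whether a mixture of subspaces can learn every distribution is decided by one feature of the prior, the growth of the moments of the precision. Condition \eqref{M2} says that dividing the data among a bounded number of components costs asymptotically nothing in precision. This suffices for flat strata. A curved stratum needs a number of components that grows like a power of the precision, and \eqref{M3} says that this too costs nothing.

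Consistency at every distribution has a price. Under \eqref{M2} the posterior precisions are $n^{o(1)}$ by \eqref{tau}, so the width of the fitted components shrinks more slowly than any power of $n$. We have not derived contraction rates. Priors that share a variance among components, as in \cite{BRR}, fall outside (P3), and our necessity results do not apply to them. Theorem~\ref{dimension} concerns the dimension read from the fitted density and makes no claim about the parameters $d_k$ of individual components. Finally, like the analysis in \cite{SLLM}, ours is for the ordinary posterior and does not cover the Gibbs posterior used there for computation.

\end{document}
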